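# The Trace of the Weight Gram Matrix Forces Sequential Feature Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cha, Beaglehole, Radhakrishnan and Lee argued that an interpolating network makes its features more linear in the target with each layer. Their theorem bounds a surrogate for Target Linearity, assumes the Neural Feature Ansatz, and discards Taylor remainders. We prove an exact inequality for Target Linearity itself, without the Ansatz. In every bias-free ReLU interpolant, the unexplained variance at layer $l$ is at most $(C/l)^{l+1}$, where $C$ depends only on the data and the product of the Frobenius norms. Our explicit bound is optimal within a factor of $12$. At stationary points of training, linearization becomes exact: past an explicit layer, all weights have rank one and the ReLU acts as the identity. For minimum-norm interpolants of positive labels, that layer depends only on the data. The same result proves a conjecture of Bantzis, Simon and Jacot on saddle escape.

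## 1 Introduction

Linear probes tend to improve from one layer of a trained network to the next [1, 2]. Two kinds of explanation are available. Rigorous results with geometric rates concern linear networks [3]. For nonlinear networks, Cha et al. [4] derive *sequential linearization* from an ansatz and a first-order approximation. The closest rigorous result we know for ReLU networks is due to Bantzis et al. [5]. It gives a rate of $l^{-1/2}$ and applies to optimal escape directions from the origin.

To see why a much faster rate is possible, follow two inputs through a network. Each layer must preserve the length of the first feature vector if the output is to stay large. It must also keep the second feature vector off the ray through the first, since a homogeneous network is linear along a ray. Both tasks draw on the same Frobenius norm.

Write $\delta(a,b)=\min_{t\ge0}\|a-tb\|$ for the distance from $a$ to the ray through $b$. A ReLU layer satisfies

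$$
\frac{\|\sigma(Wb)\|^2}{\|b\|^2}+\frac{\delta(\sigma(Wa),\sigma(Wb))^2}{\delta(a,b)^2}\le \operatorname{tr}(W^\top W). \tag{1}
$$

We call (1) the *Ray Inequality*. It leads to four contributions.

- **Section 3.** We replace the layer-wise theorem of [4, Theorem 4] by exact lower bounds on both Target Linearity and its surrogate. The ReLU bound on Target Linearity is sharp up to an absolute constant.
- **Section 4.** We show that stationary networks are exactly linear past an explicit layer. This covers weight decay and minimum-norm interpolation.
- **Section 5.** We prove the exact rank-one conjecture of [5], and obtain exact within-class collapse in intermediate layers.
- **Section 6.** We deduce a depth-independent Rademacher bound of order $\sqrt{\log N/N}$.

## 2 The Gram Trace as a Budget

**Settings.** As in [4], the network is $h_0=x$, $h_{l+1}=\sigma(W_lh_l)$ for $0\le l<L$, and $f(x)=W_Lh_L$. Widths are arbitrary, and the output is scalar unless stated otherwise. Put

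$$
\theta=(W_0,\dots,W_L),\qquad \|\theta\|^2=\sum_l\|W_l\|_F^2,\qquad B=\prod_l\|W_l\|_F .
$$

We take $\sigma(t)=\max(t,\alpha t)$ with $-1\le\alpha<1$; ReLU is $\alpha=0$. Up to signs and a scale that can be absorbed in the weights, this covers every nonlinear $1$-positively homogeneous activation.

The nonzero inputs $x_1,\dots,x_N$ form the columns of $X$, and their features at layer $l$ form the columns of $H_l$. The label vector $Y$ is nonconstant, and $\bar Y$ is the constant vector with the same mean.

**Definition 1** ([4], with zero ridge). *Target Linearity* and its *surrogate* are

$$
\mathcal T(H_l,Y)=1-\frac{\min_v\|Y-H_l^\top v\|^2}{\|Y-\bar Y\|^2},\qquad
\mathcal S(G^l_{\rm id})=Y^\top G^l_{\rm id}Y,
$$

where $G^l_{\rm id}=H_l^\top W_l^\top W_lH_l$.

**Why a new mechanism is needed.** Let $f_l$ be the subnetwork from $h_l$ to the output. The Neural Feature Ansatz [6] says that $W_l^\top W_l$ is a positive multiple of $\sum_i\nabla f_l(h_{l,i})\nabla f_l(h_{l,i})^\top$. Theorem 4 of [4] assumes the Ansatz, interpolation, and $\|W_lH_l\|_F^2\ge C_0>0$. It gives a positive lower bound on $\mathcal S(G^l_{\rm id})$ that grows with $l$, up to Taylor errors. Those errors can be as large as the bound.

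**Proposition 1.** *Let $\sigma(t)=\max(t,0)^m$ with $m\ge1$. For every $L\geq 1$, some network interpolates a dataset with centered labels, satisfies the Ansatz exactly and has $W_lH_l\ne0$ at every layer, and yet*

$$
\mathcal S(G^l_{\rm id})=\mathcal T(H_l,Y)=0\qquad\text{for all } l<L .
$$

The network, built in Appendix B.1, copies its input until the last hidden layer. Copying is expensive in Frobenius norm, and the following lemma measures the cost.

**Lemma 1 (Ray Inequality).** *Let $b\neq0$ and $\delta(a,b)>0$. If $\langle a,b\rangle\ge0$, then (1) holds. In general, (1) holds with its right side multiplied by $1+\alpha^2$.*

The proof is in Appendix B.2.

## 3 The Gram Trace Controls Target Linearity

Let $\mu=\max_i|y_i|/\|x_i\|$. Every interpolant has $B\ge\mu$. Define

$$
\varepsilon_l=
\begin{cases}
\left(B^{2/(l+1)}-\mu^{2/(l+1)}\right)^{(l+1)/2}, & \alpha=0,\\[4pt]
2B^2\mu^{-1}q^{\,l-1}, & \alpha\ne0,
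\end{cases}
\qquad q=\frac{1+\max(\alpha,0)^2}{2}<1. \tag{2}
$$

**Theorem 1 (Sequential linearization).** *For every network with $f(x_i)=y_i$ for all $i$, and every $1\le l\le L$,*

$$
\mathcal T(H_l,Y)\ \ge\ 1-\frac{\varepsilon_l^2\,\|X\|_F^2}{\|Y-\bar Y\|^2},
$$

$$
\mathcal S(G^l_{\rm id})\ \ge\ \|W_lH_l\|_F^2\,\|Y\|^2\left(1-\frac{2\varepsilon_l^2\|X\|_F^2}{\|Y\|^2}\right)_+^2 .
$$

*The sequence $\varepsilon_l$ is nonincreasing. For ReLU,*

$$
\varepsilon_l\le B\left(\frac{2\ln(B/\mu)}{l+1}\right)^{(l+1)/2}
\qquad\text{and}\qquad
\varepsilon_l\le\frac{B^2}{\mu\,2^{\,l+1}} . \tag{3}
$$

*Proof Sketch.* Compare each input with an input $x_*$ that attains $\mu$. The length of $h_l(x_*)$ has to survive to the output. Multiplying the Ray Inequality over the layers shows that little is left for the distances to its ray. Projection onto that ray is then an accurate linear probe. The full proof is in Appendix B.3.

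The piecewise-linear bound of [4] is $C_0\|Y\|^4/\Psi_l$, where $\Psi_l\ge N\|Y\|^2$. It therefore never exceeds $C_0\|Y\|^2/N$. As $\varepsilon_l\to0$, our bound gains a factor of at least $N$ and approaches $\|W_lH_l\|_F^2\|Y\|^2$, the largest value allowed by Cauchy–Schwarz. For an approximate fit, one can apply the theorem to the predictions and add the training error by the triangle inequality.

For ReLU, the first bound is informative only when $B/\mu\le2^{(l+1)/2}$. Throughout that range it is optimal up to a constant.

**Proposition 2.** *Let $1\le l<L$ and $1<\Gamma\le2^{(l+1)/2}$. There are a dataset and a ReLU interpolant with $B/\mu=\Gamma$ and*

$$
1-\mathcal T(H_l,Y)\ge\frac1{12}\cdot\frac{\varepsilon_l^2\|X\|_F^2}{\|Y-\bar Y\|^2}.
$$

The construction is in Appendix B.4.

## 4 Training Makes Linearization Exact

Theorem 1 holds however the weights were found. We now add first-order optimality. From here on, $\sigma$ is the ReLU.

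### 4.1 Stationary Networks

This subsection allows vector outputs. A *branch* at $x$ is the polynomial in $\theta$

$$
f^D(x)=W_LD_LW_{L-1}\cdots D_1W_0x .
$$

Each $D_l$ is diagonal, with entry $1$ at currently positive pre-activations, $0$ at negative ones, and either value at zeros.

**Definition 2.** A network $\theta\ne0$ is *stationary* if

$$
\theta=\sum_k\nabla_\theta\langle r_k,f^{D_k}(x_k)\rangle \tag{4}
$$

for a finite list of inputs $x_k$, multipliers $r_k$ and branches $D_k$. Inputs may repeat. The *multiplier ratio* of (4) is

$$
\Lambda=\frac{B\sum_k\|r_k\|\|x_k\|}{\sum_k\langle r_k,f(x_k)\rangle}.
$$

The denominator equals $\|W_L\|_F^2$, which is positive (Appendix B.5), and $\Lambda\ge1$.

**Theorem 2 (Exact linearization).** *Let $\theta$ be stationary, put*

$$
l^*=\lceil2\log_2\Lambda\rceil+2,
$$

*and suppose $L>l^*$. Then:*

1. *$W_l$ has rank one for $l^*\le l\le L$, and has nonnegative entries for $l^*\le l<L$.*
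2. *For every $l\ge l^*$ and every input $x$, $f(x)=W_L\cdots W_lh_l(x)$.*
3. *For every $l>l^*$, there is a vector $v_l\ge0$ such that $h_l(x)=\|f(x)\|\,v_l$ for all $x$.*

*The statement becomes false if $l^*$ is replaced by $l^*-4$.*

*Proof Sketch.* By (4), every weight row is a combination of incoming features. The Ray Inequality puts those features near one ray, so every row points almost along that ray. The error in the following matrix is then of second order, which is too small to make any entry negative. The remaining layers form a linear network, where stationarity forces rank one. The full proof is in Appendix B.5.

### 4.2 Minimum Norm and Weight Decay

It remains to bound $B$ and $\Lambda$ independently of depth. A *minimum-norm interpolant* minimizes $\|\theta\|$ among interpolants with $L$ hidden layers of any finite widths.

**Theorem 3.** *Suppose the inputs are pairwise linearly independent. Minimum-norm interpolants exist for every $L\geq1$. There are constants $C$ and $l_\circ$, depending only on $(X,Y)$, such that all of them satisfy the following.*

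1. *If all $y_i\ge0$, then $\mathcal T(H_l,Y)\ge1-(C/l)^{l+1}$ for $1\le l\le L$. The same holds for arbitrary real labels if the network has an unpenalized output bias and the regression has an intercept.*
2. *If all $y_i>0$, then $\mathcal T(H_l,Y)=1$ and $G^l_{\rm id}\propto YY^\top$ for $l_\circ\le l\le L$.*

Any distinct inputs meet the hypothesis once a constant coordinate is appended.

*Proof Sketch.* A shallow interpolant followed by scalar identity layers bounds $B$, as in [7]. For part 2, a small change in one output can be repaired by adding first-layer neurons, at a relative cost independent of $L$. This bounds the multipliers. The full proof is in Appendix B.6.

The next result needs no global optimality and allows any labels and output dimension.

**Corollary 1.** *Let $\mathcal L(\theta)=\frac12\sum_i\|f(x_i)-y_i\|^2+\frac\lambda2\|\theta\|^2$ with $\lambda>0$, and let $\|\theta_0\|^2\le L+1$. Every nonzero Clarke critical point with $\mathcal L(\theta)\le\mathcal L(\theta_0)$ is stationary with*

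$$
\Lambda\le\frac{\|X\|_F\|Y\|_F}{\lambda}\exp\!\left(\frac{(\|X\|_F+\|Y\|_F)^2}{2\lambda}\right).
$$

Thus any nonzero critical point reached by descent from $\theta_0$ is exactly linear past a layer that depends on neither depth nor width. The proof is in Appendix B.7.

## 5 Links to Saddle Escape and Neural Collapse

**Escape from the origin.** Let $R=[R_1,\dots,R_N]$ be the negative gradient of the loss at zero output. An *optimal escape direction* [5] maximizes $\sum_i\langle R_i,f(x_i)\rangle$ on the sphere $\|\theta\|^2=L+1$. The maximum $s$ is the *escape speed*.

Bantzis et al. show that the relative squared distance of $W_l$ from rank one is $O(l^{-1/2})$. They conjecture that only finitely many initial layers have higher rank [5, Section 5, item (2)].

**Corollary 2.** *Every optimal escape direction with $s>0$ is stationary with $\Lambda\le\|R\|_F\|X\|_F/s$. Hence the conclusions of Theorem 2 hold with $l^*=\lceil2\log_2(\|R\|_F\|X\|_F/s)\rceil+2$ whenever $L>l^*$.*

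The optimal speed is nondecreasing in depth [5, Proposition 3.2]. So $l^*$ stays bounded as $L\to\infty$, which proves the conjecture. The corollary is proved in Appendix B.7.

**Neural Collapse.** Encode two classes by distinct positive labels. The proof of Theorem 3 shows that Theorem 2 applies to every minimum-norm interpolant with $L>l_\circ$. Inputs of the same class then have identical features at every layer past $l_\circ$. This is the within-class collapse of [8], obtained without unconstrained features [9] or a built-in linear head [10].

## 6 Related Work & Discussion

**Related Work.** Target Linearity and its surrogate are due to Cha et al. [4]. That a Frobenius budget forces some nearly rank-one layers was observed by Golowich et al. [11] and Timor et al. [7]. Jacot [12] describes the resulting approximate bottleneck structure. These results concern some or most layers. Bantzis et al. [5], whose work is closest to ours, reach every deep layer with a polynomial rate at global optima. Theorem 1 gives a superexponential rate without optimality, and Theorem 2 gives exact collapse from first-order conditions.

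The neuron-wise balancedness in our proof is well known [13], as is rank-one structure in linear networks [14]. Le and Jegelka [15] extend that structure to ReLU layers whose activation patterns are assumed stable. Here the linearity of the deep layers is a conclusion.

**Consequence for Generalization.** The probe behind Theorem 1 is accurate on all inputs, so it also shortens networks.

**Corollary 3.** *For $N\ge3$, the class of scalar ReLU networks of all depths and widths with norm product at most $B$ has empirical Rademacher complexity at most*

$$
\frac{B\|X\|_F}{N}\left(2+\sqrt{2\ln(2N)}\right).
$$

For inputs in the unit ball, this is $O(B\sqrt{\log N/N})$. The bounds of [11] are of order $B\sqrt{L/N}$, or $BN^{-1/4}$ up to logarithms when depth is removed. The refinement of Sellke [16] retains a depth factor when the layers are nearly rank one. Shamir's recent bound [17] handles operator-norm scaling and general activations, at the rate $N^{-1/4}$. The proof is in Appendix B.8.

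## Appendix A. Limitations

**On the scope.** Our positive results do not cover GELU, activations of degree $m>1$, or biases in hidden layers after the first. As in [4], it is the lower bound that is monotone in $l$. We do not prove that Target Linearity itself is monotone, or that an optimizer reaches a minimum-norm interpolant. Theorem 1 is uninformative when $B$ is very large, and Proposition 2 shows that its dependence on $B$ is unavoidable.

**On labels of both signs.** The output bias in Theorem 3(1) matters. Without it, even an asymptotically optimal norm does not force linearization. The following is proved in Appendix B.9.

**Proposition 3.** *Take inputs $(2,0),(0,2),(1,1)$ with labels $1,1,-2$. Let $B_L$ be the least norm product of a bias-free ReLU interpolant with $L$ hidden layers. For any integers $1\le k_L\le L$ with $k_L\to\infty$, there are interpolants with $B=(1+o(1))B_L$ and $\mathcal T(H_l,Y)=0$ for all $l\le L-k_L$.*

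## Appendix B. Proofs

### B.1 Proof of Proposition 1

In $\mathbb R^4$, with indices modulo $4$, take $x_i=\mathbf e_i+\mathbf e_{i+1}$ and $y_i=(-1)^i$. Then $XY=0$ and $\bar Y=0$. Set $W_0=\dots=W_{L-2}=I$, so that $H_l=X$ for $l<L$. At these layers $\mathcal S=\|W_lXY\|^2=0$ and $\mathcal T=0$.

We next choose $\psi(h)=W_L\sigma(W_{L-1}h)$ with $\nabla\psi(x_i)=my_i\mathbf e_i$. The set

$$
\{v:\ v^\top x_i>0,\ \ v^\top x_k<0\text{ for }k\ne i\}
$$

is open. It contains the vector equal to $1$ on the support of $x_i$ and $-2$ elsewhere, so it contains a basis. A neuron with such a weight $v$ vanishes near the other inputs, and its gradient at $x_i$ is a positive multiple of $v$. Four neurons per input therefore realize the required gradients. Euler's identity gives $\psi(x_i)=y_i$.

For large $c$, append the rows of $(cI-W_{L-1}^\top W_{L-1})^{1/2}$ as neurons with zero outgoing weight. The Gram matrix of this layer becomes $cI$.

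For $l<L$ we have $f_l=\psi\circ\sigma^{\circ(L-1-l)}$. The inner map is locally Lipschitz and fixes $x_i$. The gradient of $\psi$ at $x_i$ involves only coordinate $i$, which equals $1$ there. Hence $f_l$ is differentiable at $x_i$, with gradient $m^{L-l}y_i\mathbf e_i$. Both sides of the Ansatz are thus positive multiples of $I$. At $l=L$ the Ansatz is automatic. Finally, $W_lH_l\ne0$ at every layer. ∎

### B.2 Proof of Lemma 1

The activation is $1$-Lipschitz and positively homogeneous. If $\langle a,b\rangle\ge0$, write $a=tb+e$ with $t\ge0$ and $e\perp b$. Then $\delta(a,b)=\|e\|$ and

$$
\delta(\sigma(Wa),\sigma(Wb))\le\|\sigma(Wa)-\sigma(tWb)\|\le\|We\|.
$$

Since $b$ and $e$ are orthogonal,

$$
\frac{\|Wb\|^2}{\|b\|^2}+\frac{\|We\|^2}{\|e\|^2}\le\operatorname{tr}(W^\top W), \tag{5}
$$

which gives (1).

If $\langle a,b\rangle<0$, rescale $a$ and $b$ to unit length, so that $\delta(a,b)=1$. The left side of (1) is at most $\|\sigma(Wa)\|^2+\|\sigma(Wb)\|^2$. Fix a row $w$, and put $p=w^\top a$ and $s=w^\top b$.

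- If $ps\ge0$, then $\|pa+sb\|^2\le p^2+s^2$. Hence $p^2+s^2=w^\top(pa+sb)\le\|w\|\sqrt{p^2+s^2}$, and $\sigma(p)^2+\sigma(s)^2\le\|w\|^2$.
- If $ps<0$, one of $p,s$ is negative, so $\sigma(p)^2+\sigma(s)^2\le(1+\alpha^2)\|w\|^2$.

Summing over rows finishes the proof. ∎

### B.3 Proof of Theorem 1

We start with a pointwise estimate that allows vector outputs.

**Lemma 2.** *Suppose $\|W_k\|_F=1$ for all $k$. Fix $x_*$ with $\mu=\|f(x_*)\|/\|x_*\|>0$, and define $\varepsilon_l$ by (2) with $B=1$. For $1\le l\le L$, put*

$$
t(x)=\frac{\langle h_l(x),h_l(x_*)\rangle}{\|h_l(x_*)\|^2},\qquad e(x)=h_l(x)-t(x)h_l(x_*).
$$

*Then, for every $x$,*

$$
\|W_le(x)\|\le\varepsilon_l\|x\|,\qquad \|f(x)-t(x)f(x_*)\|\le\varepsilon_l\|x\|. \tag{6}
$$

*For ReLU, moreover, $t(x)\ge0$ and $\|e(x)\|\le2^{-l}\|x\|/\mu$.*

*Proof.* Write $n_k=\|h_k(x_*)\|$ and $\delta_k=\delta(h_k(x),h_k(x_*))$. Every layer is $1$-Lipschitz and fixes zero, so $n_k\ge\mu\|x_*\|$. If $\delta_k=0$ for some $k\le l$, then $h_l(x)$ is a nonnegative multiple of $h_l(x_*)$ and all claims hold. Otherwise, for $k<l$ put

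$$
p_k=\frac{n_{k+1}^2}{n_k^2},\qquad s_k=\frac{\delta_{k+1}^2}{\delta_k^2}.
$$

Since $\delta_0\le\|x\|$, telescoping gives

$$
\delta_l\le\frac{\|x\|}{\mu}\prod_{k<l}\sqrt{p_ks_k}\le\frac{\|x\|}{\mu}\prod_{k<l}\frac{p_k+s_k}{2}. \tag{7}
$$

The output is a positively homogeneous $1$-Lipschitz function of $W_lh_l$. Therefore

$$
\|f(x)-t(x)f(x_*)\|\le\|W_le(x)\|\qquad\text{whenever }t(x)\ge0. \tag{8}
$$

**Case 1 ($\alpha=0$).** Hidden features are nonnegative, so $t(x)\ge0$ and $\|e(x)\|=\delta_l$. Lemma 1 gives $p_k+s_k\le1$, and (7) proves the bound on $\|e(x)\|$.

Add one more pair, $p_l=\|W_lh_l(x_*)\|^2/n_l^2$ and $s_l=\|W_le(x)\|^2/\delta_l^2$. By (5), $p_l+s_l\le1$. The AM–GM inequality gives

$$
\Big(\prod_{k\le l}p_k\Big)^{1/(l+1)}+\Big(\prod_{k\le l}s_k\Big)^{1/(l+1)}\le\frac1{l+1}\sum_{k\le l}(p_k+s_k)\le1 .
$$

The first product is at least $\mu^2$. The second equals $\|W_le(x)\|^2/\delta_0^2$. Together with (8), this proves (6).

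**Case 2 ($\alpha\ne0$).** Lemma 1 gives $p_0+s_0\le2$ and $p_k+s_k\le2q$ for $k\ge1$. For $\alpha<0$, the latter uses that hidden features are nonnegative. By (7), $\delta_l\le q^{l-1}\|x\|/\mu$.

Now $\|W_le(x)\|\le\|e(x)\|\le\delta_l$. If $t(x)\ge0$, apply (8). If $t(x)<0$, then $\delta_l=\|h_l(x)\|$, and

$$
\|f(x)-t(x)f(x_*)\|\le\|h_l(x)\|+|t(x)|\,n_l\le2\delta_l. \qquad ∎
$$

*Proof of the theorem.* Divide each $W_k$ by its Frobenius norm and $Y$ by $B$. Both inequalities are invariant under this rescaling. Choose a training input $x_*$ that attains $\mu$, let $y_*$ be its label, and put $t=(t(x_i))_{i\le N}$. The vector $t$ lies in the range of $H_l^\top$, and (6) gives

$$
\|Y-y_*t\|\le\varepsilon_l\|X\|_F .
$$

This proves the bound on $\mathcal T$.

For the surrogate, put $Z=W_lH_l$, $z=W_lh_l(x_*)$ and $\eta=\varepsilon_l\|X\|_F/\|Y\|$. We may assume $2\eta^2<1$. Since $\|Z\|_F\ge\|Y\|$, (6) gives

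$$
\|Z-zt^\top\|_F\le\eta\|Z\|_F,\qquad \|Y-y_*t\|\le\eta\|Y\|.
$$

In the Frobenius inner product, the lines through $Z$ and $zt^\top$ thus make an angle of at most $\arcsin\eta$. So do the lines through $zt^\top$ and $zY^\top$. By the triangle inequality for angles,

$$
\|ZY\|\ge\frac{|\langle Z,zY^\top\rangle|}{\|z\|}\ge\cos(2\arcsin\eta)\,\|Z\|_F\|Y\|=(1-2\eta^2)\|Z\|_F\|Y\|.
$$

Squaring gives the bound on $\mathcal S=\|ZY\|^2$.

Finally, return to the original scale. For ReLU, $\varepsilon_l=B(1-p)^{(l+1)/2}$ with $p=(\mu/B)^{2/(l+1)}\in(0,1]$. As $l$ grows, the base does not increase and the exponent increases, so $\varepsilon_l$ is nonincreasing. The bounds (3) follow from $1-p\le-\ln p$ and $p(1-p)\le1/4$. For $\alpha\ne0$, monotonicity follows from $q<1$. ∎

### B.4 Proof of Proposition 2

Let $s=(\Gamma^{2/(l+1)}-1)^{1/2}\in(0,1]$ and $\varepsilon=s^{l+1}$. Take $W_k=\operatorname{diag}(1,s)$ for $k<l$, $W_l=(1,-s)$, and $W_k=1$ for $k>l$. On the nonnegative quadrant, $f(a,b)=\max(a-\varepsilon b,0)$.

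The inputs $(1,0),(0,1),(\varepsilon,1)$ receive labels $1,0,0$. Hence $\mu=1$, $B=\Gamma$ and $\varepsilon_l=\varepsilon$. The row space of $H_l$ equals that of $X$, which is the orthogonal complement of $(\varepsilon,1,-1)$. The least squared residual is therefore $\varepsilon^2/(2+\varepsilon^2)\ge\varepsilon^2/3$, while $\|X\|_F^2=3+\varepsilon^2\le4$. ∎

### B.5 Proof of Theorem 2

Write $h_{l,k}=h_l(x_k)$. Define backward vectors by $g_{L,k}=r_k$ and $g_{l-1,k}=D_{l,k}W_l^\top g_{l,k}$. Then (4) reads

$$
W_l=\sum_kg_{l,k}h_{l,k}^\top\qquad(0\le l\le L). \tag{9}
$$

**Balancedness and normalization.** For $l<L$, let $w$ be row $j$ of $W_l$ and let $c$ be column $j$ of $W_{l+1}$. By (9),

$$
w=\sum_k(D_{l+1,k})_{jj}\langle c,g_{l+1,k}\rangle h_{l,k},\qquad c=\sum_k\sigma(w^\top h_{l,k})\,g_{l+1,k}. \tag{10}
$$

Pairing these with $w$ and $c$ respectively gives $\|w\|^2=\|c\|^2$. So all layers have the same norm $\rho>0$. Pairing (9) at $l=L$ with $W_L$ gives $\rho^2=\sum_k\langle r_k,f(x_k)\rangle$.

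A neuron with $w=0$ also has $c=0$. Deleting it changes neither (9) nor the conclusions, so we assume there are none. Replacing $W_l$ by $W_l/\rho$ and $r_k$ by $\rho^{L-1}r_k$ preserves (9) and $\Lambda$. We may thus assume

$$
\|W_l\|_F=1,\qquad \sum_k\langle r_k,f(x_k)\rangle=1,\qquad \sum_k\|r_k\|\|x_k\|=\Lambda .
$$

Now $\|g_{l,k}\|\le\|r_k\|$. By (10), each row $w$ of $W_l$, for $l<L$, satisfies

$$
w=\sum_k\beta_kh_{l,k}\ \text{ with }\ |\beta_k|\le\|w\|\|r_k\|,
\qquad
\|w\|\le\sum_k\|r_k\|\,\sigma(w^\top h_{l,k}). \tag{11}
$$

Some nonzero input $x_*$ in the list has $\|f(x_*)\|\ge\|x_*\|/\Lambda$. Let $u_l=h_l(x_*)/\|h_l(x_*)\|$. By Lemma 2, for $l\geq 1$,

$$
h_{l,k}=t_{l,k}u_l+e_{l,k},\qquad t_{l,k}\ge0,\quad e_{l,k}\perp u_l,\quad \|e_{l,k}\|\le\Lambda2^{-l}\|x_k\|.
$$

Consequently,

$$
\sum_k\|r_k\|\|e_{l,k}\|\le\Lambda^22^{-l}\le\tfrac12\qquad\text{for }l\ge l^*-1. \tag{12}
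$$

**Step 1: every row points along the ray.** Let $l^*-1\le l<L$. Write a row of $W_l$ as $w=au_l+b$ with $b\perp u_l$. By (11) and (12),

$$
\|b\|=\Big\|\sum_k\beta_ke_{l,k}\Big\|\le\tfrac12\|w\|.
$$

If $a\le0$, then $\sigma(w^\top h_{l,k})\le\|b\|\|e_{l,k}\|$. The last inequality in (11) would give $\|w\|\le\|b\|/2\le\|w\|/4$, which is impossible. Hence

$$
a\ge\tfrac{\sqrt3}{2}\|w\|,\qquad \|b\|\le\tfrac12\|w\|. \tag{13}
$$

**Step 2: the next matrix is entrywise positive.** Let $l^*-1\le l\le L-2$, and write the rows of $W_l$ as $w_j=a_ju_l+b_j$. The vector $\mathbf a=(a_j)=W_lu_l$ is positive. So $u_{l+1}=\mathbf a/\|\mathbf a\|$, with $\|\mathbf a\|\le1$.

Let $v=\sum_k\beta_kh_{l+1,k}$ be a row of $W_{l+1}$, expanded as in (11), and put $p=\sum_k\beta_kt_{l,k}$. Since $a_jt_{l,k}\ge0$ and $\sigma$ is $1$-Lipschitz,

$$
v_j=\sum_k\beta_k\,\sigma(a_jt_{l,k}+b_j^\top e_{l,k})=pa_j+\xi_j,
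$$

where, by (11)–(13),

$$
|\xi_j|\le\|b_j\|\sum_k|\beta_k|\|e_{l,k}\|\le\tfrac14\|v\|\|w_j\|.
$$

In particular $\|\xi\|\le\|v\|/4$. Applying (13) at layer $l+1$ gives

$$
\tfrac{\sqrt3}{2}\|v\|\le\langle v,u_{l+1}\rangle\le p\|\mathbf a\|+\tfrac14\|v\|,
$$

so $p\ge\|v\|/2$. Therefore

$$
v_j\ge\tfrac{\sqrt3-1}{4}\|v\|\|w_j\|>0 .
$$

All entries of $W_{l^*},\dots,W_{L-1}$ are thus positive. Since hidden features are nonnegative, $h_{l+1}(x)=W_lh_l(x)$ for all $x$ and $l^*\le l<L$. This proves part 2.

**Step 3: rank one.** Let $l\ge l^*$. If $h_{l,k}\ne0$, every later hidden pre-activation at $x_k$ is strictly positive, so $D_{l',k}=I$ for $l'>l$. Terms with $h_{l,k}=0$ contribute nothing to (9). Hence

$$
W_l=W_{l+1}^\top\cdots W_L^\top M_l,\qquad M_l=\sum_kr_kh_{l,k}^\top. \tag{14}
$$

Put $M=M_{L-1}$. Then $W_{L-1}=W_L^\top M$, and

$$
W_L=M_L=MW_{L-1}^\top=MM^\top W_L .
$$

By (12), $M$ is within $1/2$ in operator norm of $(\sum_kt_{L-1,k}r_k)u_{L-1}^\top$, which has rank at most one. So $MM^\top$ has at most one eigenvalue above $1/4$. The columns of $W_L$ lie in its eigenspace for the eigenvalue $1$. Thus $W_L$ has rank one, and (14) completes part 1.

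For $l>l^*$, the vectors $h_l(x)=W_{l-1}h_{l-1}(x)$ are nonnegative and lie on a line. Hence $h_l(x)=\|h_l(x)\|u_l$. By part 2, $\|f(x)\|$ is a fixed multiple of $\|h_l(x)\|$, and the multiple is positive because $f(x_*)\neq0$. This proves part 3.

**Step 4: sharpness.** Take inputs $\mathbf e_1,\mathbf e_2\in\mathbb R^2$, with $W_l=I/\sqrt2$ for $l<L$ and $W_L=(1,-1)/\sqrt2$. Equation (9) holds with $r_1=-r_2=2^{(L-1)/2}$ and $D_{l,k}=\mathbf e_k\mathbf e_k^\top$. Here $\Lambda=2^{(L+1)/2}$, so $l^*-4=L-1$, yet $W_{L-1}$ has rank two. ∎

### B.6 Proof of Theorem 3

We use a standard first-order condition.

**Lemma 3.** *Suppose that, at each point near $\theta$, a function $\Phi$ equals one of finitely many $C^1$ functions, all of which agree with $\Phi$ at $\theta$. If $\theta$ is a local minimum, then zero is a convex combination of their gradients at $\theta$.*

*Proof.* Otherwise a separating hyperplane gives a direction in which all these functions, and hence $\Phi$, strictly decrease. ∎

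**Rescaling.** The least value of $\|\theta\|^2$ over layer rescalings that preserve $f$ is $(L+1)B^{2/(L+1)}$. So a minimum-norm interpolant minimizes $B$ and has equal layer norms $\rho$. For a map $W_1\sigma(W_0x)=\sum_jc_j\sigma(w_j^\top x)$, Cauchy–Schwarz gives

$$
\sum_j\|c_j\|\|w_j\|\le\|W_1\|_F\|W_0\|_F .
$$

Call the left side the *cost*. Dropping zero terms and rescaling each neuron so that $\|c_j\|=\|w_j\|$ preserves the map and its cost, and gives equality.

**Isolating one input.** By pairwise independence, there is $p\perp x_i$ with $p^\top x_k\ne0$ for all $k\ne i$. Put $\tilde x=x_i/\|x_i\|^2$, and scale $p$ so that $|p^\top x_k|\ge|\tilde x^\top x_k|$ for $k\ne i$. Then

$$
\phi_i(x)=\sigma((p+\tilde x)^\top x)-2\sigma(p^\top x)+\sigma((p-\tilde x)^\top x)
$$

equals $1$ at $x_i$ and $0$ at the other inputs. Let $K_i$ be its cost.

**Existence.** The function $\sum_iy_i\phi_i$ interpolates, and $t=\sigma(t)-\sigma(-t)$ extends it to any depth. To see that the minimum is attained, we prune neurons, in the spirit of [18].

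Multiply the incoming and outgoing weights of neuron $j$ in layer $l$ by $\sqrt{s_j}$, with $s_j\ge0$. The next pre-activations on the data and the quantity $\|W_{l-1}\|_F^2+\|W_l\|_F^2$ are linear in $(s_j)$. By Carathéodory's theorem for cones, both can be preserved with at most $Nd_{l+1}+1$ nonzero $s_j$, where $d_{l+1}$ is the next width. Doing this for $l=L,\dots,1$ bounds all widths, and compactness gives a minimizer. An output bias, if present, is determined by $\theta$ and one label.

**Part 1.** If $Y\ge0$, follow $\sum_iy_i\phi_i$ by scalar layers of weight one. This shows that every minimum-norm interpolant has

$$
B\le B_\circ:=\sum_iy_iK_i .
$$

Theorem 1 and (3) give the claim, after absorbing the prefactor into $C$.

With an output bias, use $y_i-\min_ky_k$ in place of $y_i$ in $B_\circ$. If the minimizer has bias $b$, apply Theorem 1 to the labels $Y-b\mathbf 1$. Their value of $\mu$ is at least $\|Y-b\mathbf 1\|/\|X\|_F\ge\|Y-\bar Y\|/\|X\|_F$. So $C$ again depends only on the data.

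**Part 2.** We use an exact penalty argument. Let $\theta^\circ$ be a minimum-norm interpolant. Take $\theta$ near $\theta^\circ$, with the same widths, so that all $f(x_i)>0$. Put $\tau_i=y_i/f(x_i)-1>-1$ and $z(x)=W_1\sigma(W_0x)$. By adding first-layer neurons, replace $z$ with

$$
z(x)+\sum_i\tau_i\,z(x_i)\,\phi_i(x).
$$

This multiplies $z(x_i)$, and hence $f(x_i)$, by $1+\tau_i$. The new network therefore interpolates.

Since $\|z(x_i)\|\le\|W_1\|_F\|W_0\|_F\|x_i\|$, its norm product after rescaling neurons is at most $B(\theta)(1+\sum_i|\tau_i|K_i\|x_i\|)$. By minimality, it is at least $B(\theta^\circ)$. Using $\ln(1+s)\le s$, we conclude that $\theta^\circ$ locally minimizes

$$
\Phi(\theta)=\ln B(\theta)+\sum_iK_i\|x_i\|\left|\frac{y_i}{f(x_i)}-1\right| .
$$

The smooth pieces of $\Phi$ are indexed by a branch $D_i$ and a sign $s_i$ for each input. Their gradients at $\theta^\circ$ are

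$$
\frac{\theta^\circ}{\rho^2}-\sum_is_i\frac{K_i\|x_i\|}{y_i}\nabla_\theta f^{D_i}(x_i).
$$

Lemma 3 gives (4) with $\sum_k|r_k|\|x_k\|\le\rho^2\sum_iK_i\|x_i\|^2/y_i$. The denominator of $\Lambda$ is $\rho^2$, so

$$
\Lambda\le\Lambda_\circ:=\Big(\sum_iy_iK_i\Big)\Big(\sum_i\frac{K_i\|x_i\|^2}{y_i}\Big).
$$

Set $l_\circ=\lceil2\log_2\Lambda_\circ\rceil+2$. For $l_\circ\le l<L$, Theorem 2 gives $Y^\top=W_L\cdots W_lH_l$ and $W_lH_l=H_{l+1}=v_{l+1}Y^\top$. Both claims follow. For $l=L$, they follow from $W_LH_L=Y^\top$. ∎

### B.7 Proofs of Corollaries 1 and 2

**Corollary 1.** The Clarke subdifferential of a continuous piecewise $C^1$ function lies in the convex hull of the gradients of its active pieces [19, Proposition 4.3.1]. So (4) holds, with the multiplier $(y_i-f(x_i))/\lambda$ divided by convex weights among the branches at $x_i$.

Let $F$ collect the predictions. Then $\langle Y-F,F\rangle=\lambda\rho^2>0$, so $\|Y-F\|_F\le\|Y\|_F$. Since $B=\rho^{L+1}$,

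$$
\Lambda\le\frac{\rho^{L-1}\|X\|_F\|Y\|_F}{\lambda}\le\frac{\max(1,B)\,\|X\|_F\|Y\|_F}{\lambda}.
$$

By AM–GM, $B(\theta_0)\le1$. The squared-error term at $\theta_0$ is therefore at most $E=\frac12(\|X\|_F+\|Y\|_F)^2$, and $\|\theta\|^2\le L+1+2E/\lambda$. Finally, $B^2\le\exp(\|\theta\|^2-L-1)\le e^{2E/\lambda}$. ∎

**Corollary 2.** By homogeneity, an optimal escape direction minimizes $-\sum_i\langle R_i,f(x_i)\rangle/\|\theta\|^{L+1}$ over $\theta\neq0$. At $\|\theta\|^2=L+1$, Lemma 3 shows that $s\theta$ is a convex combination of the vectors $\sum_i\nabla_\theta\langle R_i,f^{D_i}(x_i)\rangle$. This is (4). Balancedness gives $\rho=B=1$, so

$$
\Lambda=\frac1s\sum_i\|R_i\|\|x_i\|\le\frac{\|R\|_F\|X\|_F}{s}. \qquad ∎
$$

### B.8 Proof of Corollary 3

By scaling, take $B=1$. By [11, Theorem 1], scalar ReLU networks with $n$ weight matrices, each of Frobenius norm at most one, have empirical Rademacher complexity at most

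$$
\frac{\|X\|_F}{N}\left(1+\sqrt{2n\ln2}\right). \tag{15}
$$

Take $n=\lceil\log_2N\rceil\ge2$. We show that each network in our class is, up to $2^{-n/2}\|x\|$, a convex combination of such networks. Convex combinations do not increase Rademacher complexity, and it suffices to treat networks with all $\|W_k\|_F=1$.

If $L+1\le n$ and $L\geq1$, write $f=\sum_jc_j\sigma(w_j^\top h_{L-1})$, where $\sum_j|c_j|\|w_j\|\le1$. So $f$ is a convex combination of zero and functions $\pm\sigma(w^\top h_{L-1})$ with $\|w\|=1$. Inserting scalar identity layers gives each of these exactly $n$ matrices.

If $L+1>n$, let $x_*$ attain $\mu=\max_{\|x\|=1}|f(x)|$. When $\mu\le2^{-n/2}$, use the zero network. Otherwise, apply Lemma 2 and (3) at $l=n-1$:

$$
|f(x)-t(x)f(x_*)|\le\frac{2^{-n}}{\mu}\|x\|\le2^{-n/2}\|x\|.
$$

The approximant is a linear readout of $h_{n-1}$ with norm $|f(x_*)|/\|h_{n-1}(x_*)\|\le1$.

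The approximation adds at most $2^{-n/2}N^{-1}\sum_i\|x_i\|\le\|X\|_F/N$ to (15). Since $n\ln2\le\ln(2N)$, the bound follows for the class of all networks with at least one hidden layer. ∎

### B.9 Proof of Proposition 3

The inputs are nonnegative, so prepending the layer $I_2$ preserves interpolation. Hence $B_{L+1}\le\sqrt2B_L$.

For a lower bound, apply Lemma 2 at $l=L$ to an input $x_j$ whose label has the opposite sign to $y_*$. Since $t(x_j)\ge0$, (3) gives

$$
|y_j|\le|y_j-t(x_j)y_*|\le\frac{B_L^2\,\|x_j\|}{\mu\,2^{L+1}} .
$$

So $2^{-L/2}B_L$ is nonincreasing and has a positive limit.

Prepend $L-k_L$ identity layers to an optimal network with $k_L$ hidden layers. The resulting norm product is $2^{(L-k_L)/2}B_{k_L}=(1+o(1))B_L$. For $l\le L-k_L$ we have $H_l=X$. Since $XY=0$ and $\bar Y=0$, it follows that $\mathcal T(H_l,Y)=0$. ∎
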